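# The Price of Exploration in Verification Based Solutions for Structured MAB Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Karnin (2016) identifies the best arm of a structured Multi-Armed Bandit (MAB) by combining an exploration procedure of complexity $H_e$ with a verification procedure of complexity $H_v\le H_e$. We determine the two leading terms in the cost of the best such combination. Let $\delta$ be the failure probability, $L=\ln(1/\delta)$ and $\rho=3+H_vL/H_e$. Our algorithm knows neither complexity and uses at most

$$H_vL+H_e\ln\rho+O\big(H_e\sqrt{\ln\rho}+H_v\ln\rho\big)$$

queries in expectation. When $H_v\ll H_e$, no black-box reduction can improve the coefficient of either leading term. We also handle exploration that succeeds only with an unknown, arbitrarily small probability, and show that this probability affects only a term independent of $\delta$. We illustrate the latter result on dueling bandits.

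## 1 Introduction

In best arm identification, a player samples arms until it can name the best one with failure probability at most $\delta$. When the arms are structured, checking a proposed answer is often much cheaper than finding it. Karnin [1] built a general framework on this fact. An exploration procedure, run with failure probability $\kappa$, produces a candidate arm and advice on how to check it. A verification procedure then checks it with high confidence. The main theorem of [1] bounds the expected number of queries by

$$O\big(H_e\ln(1/\kappa)+(H_v+\kappa H_e)L\big).$$

A player who is handed good advice pays $H_vL$. We ask how much more is paid by a player who must find the advice, and call this amount the *excess*.

Even with constants tracked, no choice of $\kappa$ brings the excess in the bound above below $H_e\ln L$. Parallel simulation [2, 3] gives a total of $O(H_vL+H_e)$, which is the best order known and the best possible. However, it slows verification by a constant factor, so its excess is of order $H_e\rho$. Together these results give an excess of order $H_e\min\{\rho,\ln L\}$.

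We obtain three results.

- The excess can be reduced to $O(H_e\ln\rho)$, with coefficient $1+o(1)$ when $\rho\to\infty$ and $H_v/H_e\to0$ (Theorem 4). The algorithm needs no tuning, and it allows verification to run forever on bad advice.
- This is optimal for black-box reductions, including the coefficient (Theorem 6).
- If useful advice appears only with an unknown probability $\alpha$, then $1/\alpha$ need not multiply $L$ (Theorem 7). Compared with restarting exploration and verification, this can save a factor of $\min\{L,1/\alpha\}$, up to logarithms.

The difficulty in Theorem 4 is that the right confidence for exploration depends on the unknown $\rho$. Since $H_e$ and $H_v$ are only upper bounds on expectations, observed running times cannot estimate them. We therefore first construct a slow fallback whose cost $W$ is *known*. We then use $W$ to set random deadlines for exploration and for one verification call.

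**Related Works:** The closest results are Theorem 3 of [1] and the parallel simulation method of Chen and Li [2], which Chen et al. [3, Lemma 4.8] use in the explore-verify setting. Our interleaved tracks come from that method. Track-and-Stop [4] and game-based methods [5] attain the optimal coefficient of $L$ in parametric models. They are not reductions, and their remainders are not controlled by $H_e$.

We borrow several other ideas. Restarts under unknown running times go back to [6], and amplification by testing random choices appears in [7]. Capped runs are used to select fast configurations in [8, 9]. Our verification deadline has the exponential form used in randomized ski rental [10, 11], and randomly shifted schedules are used in online search [12].

## 2 Formulation of the Problem

Throughout, $\delta\le1/3$, so $L>1$. An algorithm is *$\delta$-correct* if it outputs a best arm with probability at least $1-\delta$ on every instance. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

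A call at *level* $\ell\ge1$ is a call with failure parameter $e^{-\ell}$. Calls use fresh samples, so they are independent given their inputs. They may be paused and resumed. A call with *cap* $c$ is aborted if it needs more than $c$ queries. Every advice $\theta$ includes a candidate arm.

**Definition 1.** VerifyBestArm$(\theta,\ell)$ returns 'success' with probability at most $e^{-\ell}$ whenever the candidate of $\theta$ is not a best arm. The advice $\theta$ is *$(h,a)$-good* if its candidate is a best arm and, for every $\ell\ge1$, the call returns 'success' with probability at least $1-e^{-\ell}$ and has expected cost at most $h\ell+a$.

**Definition 2.** FindBestArm$(k)$ has expected cost at most $H_ek$ and returns $(H_v,0)$-good advice with probability at least $1-e^{-k}$. We call such advice *good*. The numbers $1\le H_v\le H_e$ depend on the instance and are unknown.

These are the hypotheses of [1], where $H_e,H_v$ are written $H_{\rm explore},H_{\rm verify}$, with one omission. We do not require verification to cost at most $H_e\ell$ on bad advice.

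## 3 Boosting Exploration at the Cost of a Single Verification

We begin with auxiliary procedures that turn an unknown expected cost into a known deterministic one. Fix $\epsilon\in(0,1/20]$ and $\ell\ge1/\epsilon$, and let $N=\lceil5\epsilon^{-4}\rceil$.

- A *trial* of $\theta$ runs $N$ calls of VerifyBestArm$(\theta,\ell)$ in round robin, one query per turn. It *passes* as soon as at least $(1-\epsilon)N$ calls have succeeded.
- Time$(\theta,m)$ runs $m$ trials, each making one query per step. Finished trials make dummy queries. It returns the first step $t\ge1$ by which at least $(1-2\epsilon)m$ trials have passed. It thus costs exactly $mt$, or never returns.
- Confirm$(\theta,t,n)$ runs $n$ trials with cap $t$ and *accepts* if at least $(1-4\epsilon)n$ pass. It costs at most $nt$.

Call $(\theta,t)$ *reliable* if a trial passes within $t$ queries with probability at least $1-3\epsilon$. The following lemma is proved in Appendix A.

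**Lemma 3.**

(a) *If the candidate of $\theta$ is wrong, Confirm accepts with probability at most $e^{-(1-7\epsilon)nN\ell}$.*

(b) *For every $\theta$, the probability that Time returns a $t$ with $(\theta,t)$ unreliable is at most $e^{-2\epsilon^2m}$.*

(c) *If $(\theta,t)$ is reliable, Confirm rejects with probability at most $e^{-2\epsilon^2n}$.*

(d) *If $\theta$ is $(h,a)$-good and $h\ell+a\ge1$, then Time returns some $t\le(1+\epsilon)N(h\ell+a)$ with probability at least $1-e^{-2\epsilon^2m}$.*

**Algorithm 1: Explore-Verify with Random Deadlines**

Use $\epsilon=1/20$ and $\ell=20$ in Time and Confirm. Set $m_i=\lceil200(i+\ln L)\rceil$ and $n=\lceil200L\rceil$.

1. *Find a fallback.* Track $i=1,2,\dots$ calls FindBestArm$(1)$ and then runs Time$(\cdot,m_i)$ on the advice. At tick $s=1,2,\dots$, advance each track with $i^2\le s$ to $\lfloor s/i^2\rfloor$ queries. Stop when some call of Time returns. Let $S$ be the tick, and let $(\theta_0,t)$ be that track's advice and returned value.
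2. *Improve the fallback.* For $r=1,2,\dots$:
   - Leave the loop if $nte^{-r^2}<1$.
   - Call FindBestArm$(1)$ with cap $nte^{-r^2}$, and leave the loop if it is aborted.
   - On its advice $\theta$, run Time$(\theta,m_r)$ with cap $2^{-r}S$. If this returns $t'<t$, replace $(\theta_0,t)$ by $(\theta,t')$.

   After the loop, set $W=nt$.
3. *Explore.* Draw $U$ uniformly from $(0,1)$. Put $c(x)=We^{-x^2}$ and $k_j=(j+3)^2$. Let $j$ decrease from the largest integer with $c(j+U)\ge1$ down to $0$. *Attempt $j$* calls FindBestArm$(k_j)$ with cap $c(j+U)$. Stop at the first attempt that returns, and denote its advice and level by $\theta$ and $k$. If none returns, go to Step 5.
4. *Verify.* Draw an exponential variable $\xi$ of mean 1. Call VerifyBestArm$(\theta,L+\ln3)$ with cap $Q=W\max\{0,k-\xi\}$. On success, output the candidate of $\theta$ and halt.
5. *Fall back.* If Confirm$(\theta_0,t,n)$ accepts, output the candidate of $\theta_0$. Otherwise, output the answer of Algorithm 2 (Section 5), run with FindBestArm$(1)$, $\epsilon=1/20$ and failure probability $\delta/3$.

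**Theorem 4.** *Under Definitions 1 and 2, Algorithm 1 is $\delta$-correct. With $\rho=3+H_vL/H_e$, its expected number of queries is at most*

$$H_vL+H_e\ln\rho+O\big(H_e\sqrt{\ln\rho}+H_v\ln\rho\big).$$

The excess is at most $CH_e\ln\rho$ for an absolute constant $C$. Since $C\ln\rho\le\gamma\rho+C\ln(C/\gamma)$, we obtain the following.

**Corollary 5.** *Simultaneously for all $\gamma\in(0,1/2]$, the expected cost of Algorithm 1 is at most $(1+\gamma)H_vL+O(H_e\ln(1/\gamma))$.*

Thus identification costs at most $(1+o(1))H_vL$ as soon as $H_vL/H_e\to\infty$, however slowly.

| Method | Expected queries | Additional requirements |
|---|---|---|
| [1], $\kappa\approx1/L$, constants tracked | $H_vL+O(H_e\ln(2+L))$ | cost bound on bad advice |
| [1], $\kappa\approx H_v/H_e$ | $O(H_vL+H_e\ln(2+H_e/H_v))$ | the same, and $H_v/H_e$ known |
| Parallel simulation [2, 3] | $H_vL+O(H_e\rho)$ | none |
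| Theorem 4 | $H_vL+O(H_e\ln\rho)$ | none |

*Table 1: Guarantees for combining exploration with verification.*

*Proof of Theorem 4.* We use Theorem 7, whose proof does not depend on this one. By Markov's inequality, FindBestArm$(1)$ returns good advice within $4H_e$ queries with probability at least $1-1/e-1/4>1/3$. Hence the call to Algorithm 2 errs with probability at most $\delta/3$ and has expected cost $O(H_vL+H_e)$.

Step 4 outputs a wrong arm with probability at most $\delta/3$. By Lemma 3(a), so does Confirm. Correctness therefore follows once the expected cost is shown to be finite.

For the analysis, draw the tracks of Step 1 and the rounds of Step 2 in advance and run them without caps. Let $c_0=21N$. For Time$(\cdot,m_i)$, the exceptional probabilities in Lemma 3(b,d) are at most $e^{-i}/L$. On good advice, the bound in (d) is $c_0H_v$.

**Step 1.** Independently and with probability at least $1/6$, track $i$ finishes within $4H_e+m_ic_0H_v$ queries. The first such index has a geometric tail, so

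$$\mathbb E S=O(H_e+H_v\ln L).\tag{1}$$

Step 1 costs at most $2S$, and the calls to Time in Step 2 cost at most $S$ in total. The finishing track spent at least $m_1t$ queries, and $t$ never increases. Thus at all later times

$$t\le S/m_1.\tag{2}$$

**Step 2.** Let $Z_r$ be the uncapped cost of FindBestArm in round $r$. Call round $r$ *lucky* if its advice is good and its uncapped call to Time returns at most $c_0H_v$. Rounds are independent, and each is lucky with probability at least $(1-1/e)^2>1/3$. Let $G$ be the first lucky round. Then $\mathbb EG^2=O(1)$. Since $\{G\ge r\}$ is independent of $Z_r$,

$$\mathbb E\sum_{r\le G}Z_r\le3H_e.\tag{3}$$

Suppose round $G$ is completed. If $2^{-G}S\ge m_Gc_0H_v$, then Time returns within its cap, and $t\le c_0H_v$ afterwards. Otherwise, (2) and $m_G\le Gm_1$ give $t\le G2^Gc_0H_v$. In both cases, from then on,

$$nt\le C_1\,4^G\rho H_e\tag{4}$$

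for an absolute constant $C_1$.

Given $G$, the later rounds have their original distribution. By (3) and (4), the expected cost of FindBestArm in Step 2 is at most

$$3H_e+H_e\,\mathbb E\sum_{r\ge1}\min\{1,C_14^G\rho e^{-r^2}\}=O\big(H_e\sqrt{\ln\rho}\big).\tag{5}$$

Let $\lambda=\max\{0,\ln(W/H_e)\}$. If the loop is left after round $G$, then (4) gives $\lambda\le\ln\rho+O(G)$. If it is left in a round $r\le G$, then $We^{-r^2}<\max\{1,Z_r\}$, so $\lambda\le G^2+\sum_{i\le G}Z_i/H_e$. Therefore

$$\mathbb E\lambda\le\ln\rho+O(1).\tag{6}$$

**Step 3.** Condition on Steps 1 and 2. Given $U$, let $\pi_j$ be the probability that attempt $j$ is started, and let $\pi_{-1}$ be the probability that all attempts are aborted. For every $j\ge-1$,

$$\pi_j\le \frac{H_ek_{j+1}}{c(j+1+U)}.\tag{7}$$

If $c(j+1+U)\ge1$, this is Markov's inequality for attempt $j+1$. Otherwise the right side exceeds 1.

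If $W<9H_e$, the caps sum to $O(H_e)$. If $W\ge9H_e$, define $x_0\ge0$ and $M$ by

$$M=c(x_0)=H_e(x_0+3)^2.$$

Note that $x_0^2\le\lambda$. An attempt with $j+U>x_0$ costs at most its cap. An attempt with $j+U\le x_0$ has expected cost at most $M$ once started. All but the first of the latter attempts satisfy $j+1+U\le x_0$, so by (7) they start with probability at most $M/c(j+1+U)$.

Averaging over $U$ bounds the expected cost by

$$M+\int_{x_0}^\infty c(x)\,dx+\int_0^{x_0}\frac{M^2}{c(x)}\,dx
=M\Big(1+\int_{x_0}^\infty e^{x_0^2-x^2}dx+\int_0^{x_0}e^{x^2-x_0^2}dx\Big).$$

Each of the last two integrals is at most $\min\{1,1/x_0\}$. In both cases, then, the cost is at most $H_e(\lambda+O(1+\sqrt\lambda))$. By (6) and Jensen's inequality, the unconditional expected cost of Step 3 is at most

$$H_e\ln\rho+O\big(H_e\sqrt{\ln\rho}\big).\tag{8}$$

**Step 4 and Confirm.** For $0\le y\le kW$ we have $\Pr[Q\le y]=e^{y/W-k}$. For $0\le x\le kW$, integration gives $\mathbb E\min\{x,Q\}=x-W(e^{x/W-k}-e^{-k})$. Hence

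$$\mathbb E\min\{x,Q\}+W\Pr[Q<x]\le x+We^{-k}.\tag{9}$$

The left side is constant for $x\ge kW$, so (9) holds for all $x\ge0$.

If $\theta$ is good, apply (9) with $x$ equal to the uncapped cost of verification. That call does not succeed with probability at most $\delta$, and Confirm costs at most $W$. So Step 4 and Confirm together have expected cost at most

$$H_v(L+\ln3)+We^{-k}+\delta W.$$

If $\theta$ is bad, they cost at most $(k+1)W$. If no advice was found, they cost at most $W$.

Attempt $j$ returns bad advice with probability at most $\pi_je^{-k_j}$. Given $U$ and Steps 1 and 2, the expected cost is therefore at most

$$H_v(L+\ln3)+\delta W+\pi_{-1}W+\sum_{j\ge0}\pi_jW(k_j+2)e^{-k_j}.$$

By (7), $\pi_jW\le H_e(j+4)^2e^{(j+2)^2}$. The last two terms thus total at most

$$9eH_e+H_e\sum_{j\ge0}(j+4)^4e^{-2j-5}=O(H_e).$$

Also $\delta W=O(S)$, by (2) and $\delta n=O(1)$. This part contributes

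$$H_vL+O(H_e+\mathbb ES).\tag{10}$$

**The call to Algorithm 2.** By Lemma 3(b) and a union bound over all calls to Time, the final pair $(\theta_0,t)$ is unreliable with probability at most $2\sum_{i\ge1}e^{-i}/L\le2/L$. By Lemma 3(c), Confirm rejects a reliable pair with probability at most $\delta\le1/L$. So Algorithm 2 is called with probability at most $3/L$ and contributes $O(H_e)$.

Add this to (1), (5), (8) and (10). The theorem follows because

$$H_v\ln L\le H_v\ln\rho+H_v\ln(H_e/H_v)\le H_v\ln\rho+H_e.\qquad\square$$

## 4 A Lower Bound for Black-Box Reductions

A *black-box reduction* may start, interleave and abort calls in any randomized, adaptive way. It observes their running times, the candidate arms and the verification outcomes. It does not observe rewards or the rest of the advice, and it verifies only advice that it has received. Algorithm 1, the framework of [1] and parallel simulation are all of this kind.

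**Theorem 6.** *Let $h\ge L$ and $H\ge2h$. For every $\delta$-correct black-box reduction, there are an instance and procedures with $H_e=H$ and $H_v\in\{h,2h\}$ on which its expected cost is at least*

$$H_vL+(H_e-H_v)\ln\rho-O(H_e\ln\ln\rho).$$

*This holds even if the reduction knows $h$ and $H$, and verification costs at most $H_e\ell$ on all advice, as in [1].*

The condition $h\ge L$ only controls rounding. It does not restrict the ratio $H/h$.

*Proof.* Take two arms with deterministic rewards 0 and 1. A procedure learns the best arm from one query, so it can implement the behavior described below.

Every advice is secretly *fast* or *slow*. FindBestArm$(k)$ uses exactly $\lfloor Hk\rfloor$ queries. Verification at level $\ell$ uses $\lfloor h\ell\rfloor$ queries on fast advice and $\lfloor2h\ell\rfloor$ on slow advice.

We define two worlds. In both, arm 1 is best, all advice names arm 1, and verification always succeeds.

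- In the *slow world*, all advice is slow. Here $H_v=2h$.
- In the *fast world*, advice of level $k$ is slow with probability $e^{-k}$ and fast otherwise. Here $H_v=h$.

Each world has a twin in which arm 2 is best. In the twin, FindBestArm$(k)$ behaves as in the original with probability $e^{-k}$, and otherwise returns fast advice naming arm 2. Verification succeeds with probability $e^{-\ell}$ for arm 1 and always for arm 2. Each twin satisfies the definitions with the same parameters as its original.

We may assume that the expected cost is finite in both original worlds. Let $A$ and $B$ be the sums of the levels of the completed exploration and verification calls, respectively. A transcript of an original world has likelihood ratio $e^{-A-B}$ in its twin. Correctness in the twin gives

$$\mathbb E\big[e^{-A-B}\mathbf 1\{\text{output is }1\}\big]\le\delta.$$

The output is 1 with some probability $q\ge1-\delta$. Jensen's and Markov's inequalities now give, in both worlds,

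$$\mathbb E[A+B]\ge q\ln(q/\delta)\ge L-1,\qquad
\Pr[A+B<L/2]\le\delta+\delta e^{L/2}\le2e^{-L/2}.\tag{11}$$

Let $\bar A=\mathbb E_{\rm slow}A$. Levels are at least 1, so the cost in the slow world is at least $(H-1)A+(2h-1)B$. By (11) and $L\le h$,

$$\mathbb E_{\rm slow}[\text{cost}]\ge2hL+(H-2h)\bar A-3h.\tag{12}$$

In the fast world, the cost is at least

$$(h-1)(A+B)+h(A+B)\mathbf 1\{\text{all returned advice is slow}\}.$$

A run in which all advice is slow has likelihood ratio $e^{-A}$ relative to the slow world. By (11) and Jensen's inequality, the second term therefore has expectation

$$h\,\mathbb E_{\rm slow}\big[(A+B)e^{-A}\big]\ge\frac{hL}2\big(e^{-\bar A}-2e^{-L/2}\big)\ge\frac{hL}2e^{-\bar A}-h.$$

Hence

$$\mathbb E_{\rm fast}[\text{cost}]\ge hL+\frac{hL}2e^{-\bar A}-3h.\tag{13}$$

Put $r=hL/H$. If $r\le e$, then (13) already proves the claim. Otherwise $\ln\rho=\ln r+O(1)$ in both worlds. If $\bar A\le\ln r-\ln(2\ln r)$, the right side of (13) is at least $hL+H\ln r-3h$. If $\bar A$ is larger, (12) proves the claim. $\square$

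## 5 Boosting a Weak Exploration Process

We now replace Definition 2 by an arbitrary procedure, Guess, that outputs advice. It has no confidence parameter and need not halt. Verification may also have an additive cost.

**Algorithm 2: Explore-Verify with Weak Exploration**

Given $\epsilon\in(0,1/20]$, let $N=\lceil5\epsilon^{-4}\rceil$ and set

$$u_i=i\ln^2(ei),\qquad m_i=\lceil\epsilon^{-2}\ln(2i/\epsilon)\rceil,$$

$$\ell_i=\frac1\epsilon+\frac{\epsilon^2L}{u_im_iN},\qquad n_i=m_i+\Big\lceil\frac{L}{(1-7\epsilon)N\ell_i}\Big\rceil.$$

Track $i$ uses level $\ell_i$ in Time and Confirm. It obtains $\theta_i$ from Guess and $t_i$ from Time$(\theta_i,m_i)$, and then posts an *offer* of *price* $n_it_i$. At each tick $s=1,2,\dots$:

1. Advance every unfinished track with $u_i\le s$ until it has posted its offer or used $\lfloor s/u_i\rfloor$ queries.
2. For each untried offer of price at most $s/\epsilon$, run Confirm$(\theta_i,t_i,n_i)$. At the first acceptance, output the candidate of $\theta_i$ and halt.

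**Theorem 7.** *Let $0\le h\le a$, $a\ge1$ and $\alpha>0$. Suppose that, with probability at least $\alpha$, Guess returns $(h,a)$-good advice within $a$ queries. Then Algorithm 2 is $\delta$-correct and has expected cost at most*

$$(1+O(\epsilon))\,hL+O\Big(\epsilon^{-9}\,\frac a\alpha\ln^3\frac e\alpha\Big).$$

The algorithm does not use $h$, $a$ or $\alpha$, so it attains the best bound over all valid triples. In particular, it benefits from unusually cheap advice even if that advice appears rarely. For comparison, restarting Guess and a full verification, with known deadlines, gives a bound of order $(a+hL)/\alpha$.

*Proof.* We have $e^{-m_i}\le e^{-2\epsilon^2m_i}\le\epsilon^2/(4i^2)$. By Lemma 3(a), a wrong arm is output with probability at most $\sum_ie^{-L-m_i}\le\delta$.

Imagine running every track and its Confirm without interruption. Call track $i$ *lucky* if all of the following hold:

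- Guess returns $(h,a)$-good advice within $a$ queries.
- Time returns $t_i\le(1+\epsilon)N(h\ell_i+a)$.
- Confirm accepts.

By Lemma 3(b–d), tracks are lucky independently, each with probability at least $\alpha/2$. Let $G$ be the first lucky track.

Put $D_i=au_im_iN/\epsilon^2$. For a lucky track, $h\le a$ gives

$$u_im_it_i\le4\epsilon D_i+2\epsilon^2hL.$$

Its offer is therefore posted by tick

$$\lceil u_i(a+m_it_i)\rceil\le5\epsilon D_i+2\epsilon^2hL+1.$$

Since $aL/\ell_i\le D_i$, its price satisfies

$$n_it_i\le(m_i+1)t_i+\frac{1+\epsilon}{1-7\epsilon}\Big(hL+\frac{aL}{\ell_i}\Big)\le(1+14\epsilon)hL+3D_i.$$

Let $R=(1+14\epsilon)hL+6D_G$. As $\epsilon D_G\ge1$, the algorithm halts by tick $\epsilon R$. Since $\sum_i1/u_i\le2$, the tracks use at most $2\epsilon R$ queries. Every executed Confirm costs at most $R$.

Let $Y$ count the tracks that, when run without interruption, post an offer which Confirm rejects. The total cost is at most $(1+2\epsilon+Y)R$. The variable $Y$ is a sum of independent indicators. By Lemma 3(b,c), $\mathbb EY\le\sum_i\epsilon^2/(2i^2)\le\epsilon^2$, so $\mathbb EY^2\le2\epsilon^2$. By Cauchy–Schwarz, the expected cost is at most

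$$(1+4\epsilon)\sqrt{\mathbb ER^2}\le(1+4\epsilon)\Big((1+14\epsilon)hL+6\sqrt{\mathbb ED_G^2}\Big).$$

Finally, $D_i=O(a\epsilon^{-9}i\ln^3(ei))$ and $\ln(eG)\le(1+\alpha G)\ln(e/\alpha)$. Every fixed moment of $\alpha G$ is $O(1)$, which gives the stated bound. $\square$

## 6 Application to Dueling Bandits

There are $K\ge2$ arms, and we index their pairs by $j$. A duel of pair $j$ returns a value in $\{-1,1\}$ with mean $p_j\ne0$. The sign vector of $p$ lies in a known set $\mathcal T$, and each sign vector in $\mathcal T$ determines a nonempty set of winners. This covers Condorcet winners, Copeland winners and every other rule that depends only on who beats whom.

A *certificate* for arm $x$ at a sign vector $\sigma$ is a vector of weights $z_j\in[0,1]$ such that

$$\sum_{j:\,\sigma'_j\ne\sigma_j}z_j\ge1\quad\text{for every }\sigma'\in\mathcal T\text{ in which }x\text{ is not a winner}.$$

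Only the signs on the support of $z$ matter. Similar covering programs describe Copeland regret in [13].

Let $I(p)=\frac{1+p}2\ln(1+p)+\frac{1-p}2\ln(1-p)$. Let $T_\Delta$ be the minimum of $\sum_jz_j/I(p_j)$ over all arms and all certificates at the true signs that are supported on $\{j:|p_j|\ge\Delta\}$. If there is no such certificate, set $T_\Delta=\infty$. Let $H_\Delta=\sum_j\max\{|p_j|,\Delta\}^{-2}$.

**Theorem 8.** *For every $\gamma>0$, Algorithm 2 with the procedures of Appendix B and a suitable $\epsilon$ is $\delta$-correct and has expected cost at most*

$$\inf_{0<\Delta\le1/2}\Big[(1+\gamma)\,T_\Delta L+O_\gamma\big(H_\Delta\ln K\,\ln^3(1/\Delta)\big)\Big].$$

When the winner is unique and $\Delta\le\min_j|p_j|$, the coefficient $T_\Delta$ is optimal. To see this, let $N_j$ be the expected number of duels of pair $j$ made by a $\delta$-correct algorithm. The change-of-measure inequality [4] gives $\sum_jN_j\mathrm{KL}_j\ge\ln(1/(2.4\delta))$ against every instance in which that arm is not a winner. Here $\mathrm{KL}_j$ is the divergence between the two laws of pair $j$. Moving the flipped margins just past zero shows that $z_j=\min\{1,N_jI(p_j)/\ln(1/(2.4\delta))\}$ is a certificate. Hence $\sum_jN_j\ge T_\Delta\ln(1/(2.4\delta))$.

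The Copeland bound of [1, Theorem 17] has an unspecified leading constant and diverges when any one margin tends to zero. Theorem 8 remains bounded as long as some certificate avoids the nearly tied pairs. For Condorcet winners, [14] obtains sharper exploration terms than ours, though not the sharp leading constant.

## 7 Conclusions

When $H_v\ll H_e\ll H_vL$, the optimal black-box price of finding advice is $(1+o(1))H_e\ln(H_vL/H_e)$. It is attained without knowing either complexity. Even exploration that rarely succeeds suffices to approach the verifier's coefficient of $L$. The exact remainder is open: Theorems 4 and 6 differ by $O(H_e\sqrt{\ln\rho}+H_v\ln\rho)$.

# Supplementary Material

## A Auxiliary Algorithms

*Proof of Lemma 3.* (a) Take a union bound over the set of successful calls. Since $\epsilon\ell\ge1$, a trial passes with probability at most

$$2^Ne^{-(1-\epsilon)N\ell}\le e^{-(1-2\epsilon)N\ell}.$$

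In the same way, Confirm accepts with probability at most

$$2^ne^{-(1-4\epsilon)(1-2\epsilon)nN\ell}\le e^{-(1-7\epsilon)nN\ell}.$$

(b) The unreliable values of $t$ form an initial segment $J$ of the positive integers, possibly empty or infinite. By continuity of probability, a trial passes within some $t\in J$ with probability at most $1-3\epsilon$. Time returns a value in $J$ only if at least $(1-2\epsilon)m$ trials do so. Hoeffding's inequality gives the claim.

(c) This is Hoeffding's inequality for the $n$ capped trials.

(d) Let $v=h\ell+a$ and $M=4v/\epsilon$, and let $X_1,\dots,X_N$ be the costs of the calls in a trial. A call fails to succeed within $M$ queries with probability at most $\epsilon/4+e^{-\ell}\le\epsilon/2$. By Chebyshev's inequality, more than $\epsilon N$ calls do so with probability at most $2/(\epsilon N)$.

The sum $\sum_i\min\{X_i,M\}$ has mean at most $Nv$ and variance at most $NMv$. It therefore exceeds $(1+\epsilon)Nv$ with probability at most $4/(\epsilon^3N)$.

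These two probabilities sum to at most $\epsilon$. Outside both events, the trial passes before any call exceeds $M$ queries, and hence within $(1+\epsilon)Nv$ queries in total. Hoeffding's inequality for the $m$ trials completes the proof. $\square$

## B Dueling Bandits

An advice consists of an arm $x$, weights $z$, and nonzero numbers $g_j\in(-1,1)$ on the support of $z$.

### B.1 Exploration

Guess draws an integer $s\ge1$ with probability $1/(s(s+1))$. For each pair $j$ and $r=1,\dots,s+1$, it averages $\lceil2\epsilon^{-2}4^r\ln(2K^2(s+1))\rceil$ fresh duels to obtain $\hat p_j$. At the first $r$ with $|\hat p_j|\ge2^{-r}$, it stops sampling that pair, marks it *resolved*, and sets $g_j=(1-\epsilon)\hat p_j$.

It returns an arm and a certificate at the signs of $g$, supported on the resolved pairs, that minimize $\sum_jz_j/I(g_j)$. If none exists, it returns arbitrary advice.

### B.2 Verification

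The verifier returns 'fail' if $z$ is not a certificate for $x$ at the signs of $g$. Otherwise it runs a one-sided Wald test on each pair with $z_j>0$. That is, it observes duels $X_1,X_2,\dots$ of that pair until

$$\sum_i\ln(1+g_jX_i)\ge z_j\ell.$$

It returns 'success' when all tests have stopped.

If $g_j$ has the wrong sign, then $\prod_i(1+g_jX_i)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, that test stops with probability at most $e^{-z_j\ell}$. If $x$ is not a winner, the wrongly signed pairs have total weight at least 1. The tests are independent, so success has probability at most $e^{-\ell}$, as Definition 1 requires.

*Proof of Theorem 8.* Fix $\Delta$ with $T_\Delta<\infty$. Such a $\Delta$ exists, because the all-ones vector is a certificate for any winner.

Let $s=\lceil\log_2(1/\Delta)\rceil$. By Hoeffding's inequality and a union bound, with probability at least $\alpha=1/(2s(s+1))$, Guess draws this $s$ and every stage-$r$ estimate is accurate to within $\epsilon2^{-r}$. Assume this event.

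Sampling of pair $j$ ends no later than the first $r$ with $2^{-r}\le|p_j|/2$, and no later than $r=s+1$. Hence Guess costs $O_\epsilon(H_\Delta\ln(Ks))$, and every pair with $|p_j|\ge\Delta$ is resolved. For every resolved pair, $g_j$ has the correct sign and

$$|p_j|\ge\Delta/5,\qquad(1-2\epsilon)|p_j|\le|g_j|\le|p_j|.$$

The function $I(p)/p^2$ extends continuously to $[-1,1]$ and is at least $1/2$ there. Thus $I(g_j)\ge I(p_j)/(1+\eta)$, where $\eta$ depends only on $\epsilon$ and tends to 0 with it. The returned arm is a winner, and

$$\sum_jz_j/I(g_j)\le(1+\eta)T_\Delta.$$

The increments of test $j$ are bounded, are at most $\ln2$, and have mean

$$I(g_j)+\frac{p_j-g_j}2\ln\frac{1+g_j}{1-g_j}\ge I(g_j).$$

So the test stops almost surely. By Wald's identity, its expected cost is at most $(z_j\ell+\ln2)/I(g_j)$. Verification therefore succeeds almost surely, at expected cost at most $(1+\eta)T_\Delta\ell+O(H_\Delta)$.

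Since $T_\Delta\le2H_\Delta$, Theorem 7 applies with $h=(1+\eta)T_\Delta$, $a=O_\epsilon(H_\Delta\ln(Ks))$ and the above $\alpha$. Its additive term is $O_\epsilon(H_\Delta s^3\ln K)$. Choose $\epsilon$ so that $(1+O(\epsilon))(1+\eta)\le1+\gamma$. The algorithm does not depend on $\Delta$, so we may take the infimum. $\square$
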